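\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\reg}{\mathcal J}
\newcommand{\fid}{\mathcal H}
\newcommand{\err}{\mathcal E}
\newcommand{\ud}{u^\dagger}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\weakto}{\rightharpoonup}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
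\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Minimax Bregman errors for ill-posed problems with imperfect forward operators and general noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear inverse problems whose forward operator is known up to an order interval and whose data misfit is a general convex functional. For non-negative solutions, under a Slater condition and an ill-posedness condition, we determine exactly the smallest Bregman error that any method can guarantee from a given measurement on a sublevel set of the regulariser. The subgradient is taken at the reconstruction. The residual method attains this value on all sublevel sets at once. The upper estimate needs neither a source condition nor a constraint qualification, and it contains the main estimates of Bungert, Burger, Korolev and Sch\"onlieb. For jointly convex fidelities it gives a formula for the convergence rate. An example shows that order bounds can give a better exponent than any method achieves from the corresponding bound in the operator norm. Finally, a convex lifting extends the upper estimate to solutions that change sign.
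\end{abstract}

\tableofcontents

\section{Introduction}

Let $A\colon\X\to\Y$ be a bounded linear operator between Banach lattices. Our subject is the inverse problem
\begin{equation}\label{eq:ip}
Au=\bar f
\end{equation}
when neither $A$ nor $\bar f$ is known exactly. One is given a measurement $f$, a noise level $\delta$ and two operators $A^l,A^u$ such that
\begin{equation}\label{eq:info}
\fid(\bar f\mid f)\leq\delta,\qquad A^l\leq A\leq A^u .
\end{equation}
The fidelity $\fid$ may be a power of a norm, a $\phi$-divergence, a transport cost, or any other functional that is convex and lower semicontinuous in its first argument. An inequality between operators means that their difference maps non-negative elements to non-negative elements.

Order bounds on the operator were introduced in~\cite{KY} and studied for the residual method in~\cite{KL,BKR}. Bungert, Burger, Korolev and Sch\"onlieb~\cite{BBKS} combined them with general fidelities and a convex regulariser $\reg$ in the problem
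\begin{equation}\label{eq:primal}
\min_{u\in\X,\ v\in\Y}\ \reg(u)+\frac1\alpha\fid(v\mid f)\quad\text{s.t. } A^lu\leq v\leq A^uu .
\end{equation}
Their main result~\cite[Thm.~3.5]{BBKS} assumes that a non-negative $\reg$-minimising solution $\ud$ satisfies the source condition $p^\dagger=A^*\omega\in\partial\reg(\ud)$ of~\cite{BO}. It bounds the Bregman distance of a minimiser $u_\alpha$ by
\begin{equation}\label{eq:old}
D_\reg^{p^\dagger}(u_\alpha,\ud)\leq\Psi_\alpha(\omega)+C\norm{A^u-A^l},\qquad
\Psi_\alpha(\omega):=\frac{\delta+\fid^*(-\alpha\omega\mid f)}{\alpha}+\ip{\omega,\bar f}.
\end{equation}
The same bound holds for the symmetric Bregman distance if $\Y$ is an AM-space with unit and the constraints are strictly feasible~\cite[Thm.~3.6]{BBKS}.

The estimate~\eqref{eq:old} comes without a lower bound, so it does not tell whether another method could make better use of~\eqref{eq:info}. It requires a source condition. It sees the interval only through the norm of its width. It also requires $\ud\geq0$, and it is observed in~\cite[Sec.~2]{KL} that the approach breaks down for solutions without a known lower bound.

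More is known for exact operators and norm fidelities. Kindermann~\cite{Ki} and Hofmann, Kindermann and Math\'e~\cite{HKM} take the subgradient at the regularised solution, and~\cite{HKM} bounds the resulting Bregman distance by the defect of the Tikhonov functional. Flemming~\cite{Fl18} and Miller~\cite{Mi} prove converse results for rates, and~\cite{Mi} also obtains order optimality on smoothness classes. Estimates involving an arbitrary dual element in place of a source element appear, for example, in~\cite{BHK}. Our upper bounds use these ideas. For general fidelities and exact operators, rates under variational source conditions are given in~\cite{Fl10}, higher order estimates under stronger source conditions in~\cite{MR}, and rates for primal-dual iterations in~\cite{MBR}. Variational source conditions have been combined with operator errors measured in norm in~\cite{LF}.

Exact optimality for a given measurement is a question of optimal recovery, and the results closest to ours concern Hilbert spaces and exact operators. For exact data the minimum norm solution is the Chebyshev centre of the consistent part of a ball~\cite{GW}. For noise bounded in a Hilbert norm the centre is studied in~\cite{BE,FL}. In particular, Foucart and Liao~\cite[Thm.~7 of the arXiv version]{FL} identify it with the solution selected by the discrepancy principle when the operator is an orthogonal projection with non-trivial kernel. There is also a classical game-theoretic property of entropy minimisers on convex sets~\cite{To,GD}, which corresponds to our upper bound. We know of no exact result for general regularisers and fidelities, or for operators given by order intervals.

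\paragraph{Setup.}
As in~\cite{BBKS}, $\X=\U^*$ and $\Y=\V^*$ for Banach lattices $\U$ and $\V$. We regard $\V$ as a subspace of $\Y^*$. Conjugates and subgradients are taken in $\X^*$ and $\Y^*$, and $\chi_K$ is the function equal to $0$ on $K$ and to $\infty$ elsewhere. Errors are expressed through the Fenchel--Young gap
\[
G(u,p):=\reg(u)+\reg^*(p)-\ip{p,u}\geq0 .
\]
If $p\in\partial\reg(w)$, then $G(u,p)$ is the Bregman distance $D_\reg^p(u,w)=\reg(u)-\reg(w)-\ip{p,u-w}$.

\paragraph{Main contribution.}
Suppose that $\reg$ enforces $u\geq0$. Let $S_R$ be the set of all $u$ with $\reg(u)\leq R$ that solve~\eqref{eq:ip} for some pair $(A,\bar f)$ satisfying~\eqref{eq:info}. Let $j(\delta)$ be the smallest $R$ for which $S_R$ is non-empty. Under a Slater condition and an ill-posedness condition (Assumptions~\ref{ass:slater} and~\ref{ass:ill}), Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:headline}
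\min_{p\in\X^*}\ \sup_{u\in S_R}G(u,p)=R-j(\delta)\qquad\text{for all }R\geq j(\delta).
\end{equation}
The left-hand side is the best Bregman error that any method can guarantee. The residual method attains it without knowing $R$, and every optimal $p$ is a subgradient at the solution of that method. The same is true of~\eqref{eq:primal} when $\alpha$ solves the discrepancy equation. The ill-posedness condition holds for total variation, Sobolev and entropy penalties, and for $L^q$ penalties, $1<q<\infty$, with compact operators.

The upper estimate behind~\eqref{eq:headline} is Theorem~\ref{thm:upper}. It holds for every $\alpha$, without a source condition or an AM-space structure, and it implies both versions of~\eqref{eq:old}. For jointly convex fidelities we express its worst case over the noise by a formula, which we evaluate for norms and $\phi$-divergences. For numerical differentiation with an operator error of size $\eta$ and solutions of bounded variation, the optimal squared $L^2$ error is of order $\delta^{2/3}+\eta$ under order bounds, and at least of order $\delta^{2/3}+\eta^{2/3}$ under the corresponding norm bound (Theorem~\ref{thm:sep}).

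We also remove the sign restriction. A lifted convex problem satisfies an estimate of the form~\eqref{eq:old} for solutions of arbitrary sign (Theorem~\ref{thm:signed}). For $L^q$ penalties and compact operators, under a Slater condition, we find the exact minimax error in this case as well (Theorem~\ref{thm:signedopt}).

\paragraph{Structure of the paper.}
Section~\ref{sec:dual} treats duality. Section~\ref{sec:conv} contains the upper estimates and an a-priori parameter choice. Section~\ref{sec:disc} deals with the discrepancy principle and proves the lower bounds. Solutions that change sign are the topic of Section~\ref{sec:sign}. The facts on Banach lattices that we use are collected in the appendix.

\section{Primal and Dual Problems}\label{sec:dual}

We show here that, once the regulariser enforces non-negativity, problem~\eqref{eq:primal} has no duality gap in any dual Banach lattice. A Slater condition is needed only for attainment.

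\subsection{Existence of a primal solution}

Let $\Gamma:=\{(u,v)\in\X\times\Y: A^lu\leq v\leq A^uu\}$. The first assumption is in force throughout the paper.

\begin{assumption}\label{ass:basic}
The functionals $\reg\colon\X\to[0,\infty]$ and $\fid(\cdot\mid f)\colon\Y\to[0,\infty]$ are proper, convex and weakly-* lower semicontinuous, and the sublevel sets of $\reg$ are bounded. The operators $A^l\leq A^u$ are linear and weak-* to weak-* continuous.
\end{assumption}

The second is used only where it is quoted. If $\ud\geq0$ is known, it can be arranged by adding $\chi_{\X_+}$ to $\reg$.

\begin{assumption}\label{ass:pos}
$\dom\reg\subset\X_+$.
\end{assumption}

On $\Gamma$ we have $0\leq v-A^lu\leq(A^u-A^l)u$. Hence the sets $\Gamma_c:=\{(u,v)\in\Gamma:\reg(u)\leq c\}$ are bounded. They are also weakly-* closed, and so weakly-* compact. We write $m(\alpha)$ for the infimum in~\eqref{eq:primal} and suppose in this section that it is finite. By compactness it is attained, as in~\cite[Thm.~2.1]{BBKS}. We denote any minimiser by $(u_\alpha,v_\alpha)$.

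\subsection{Dual problem}

For $\omega\in\Y^*$ put
\[
p_\omega:=(A^u)^*\omega_+-(A^l)^*\omega_-,\qquad
d_\alpha(\omega):=-\reg^*(p_\omega)-\frac1\alpha\fid^*(-\alpha\omega\mid f).
\]
Then
\begin{equation}\label{eq:supp}
\ip{\omega,v}\leq\ip{p_\omega,u}\quad\text{on }\Gamma,\qquad
\sup_{v\in[A^lu,A^uu]}\ip{\omega,v}=\ip{p_\omega,u}\quad\text{for }u\geq0 .
\end{equation}
The inequality follows from $\omega_\pm\geq0$, and the identity from~\eqref{eq:RK} with $w=(A^u-A^l)u$. Combining the former with the Fenchel--Young inequality for $\fid$ gives
\begin{equation}\label{eq:weak}
0\leq G(u,p_\omega)\leq\reg(u)+\frac1\alpha\fid(v\mid f)-d_\alpha(\omega)\qquad\text{for }(u,v)\in\Gamma .
\end{equation}

\begin{proposition}\label{prop:nogap}
Under Assumption~\ref{ass:pos}, $m(\alpha)=\sup_{\omega\in\V}d_\alpha(\omega)=\sup_{\omega\in\Y^*}d_\alpha(\omega)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:weak}, $d_\alpha\leq m(\alpha)$ on $\Y^*$. For $y\in\Y$ let
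\[
\Phi(y):=\inf_{(u,v)\in\Gamma}\ \reg(u)+\frac1\alpha\fid(v+y\mid f).
\]
This function is convex and non-negative, $\Phi(0)=m(\alpha)$, and the infimum is attained when it is finite. The set $\{\Phi\leq c\}$ is therefore the projection onto $\Y$ of a weakly-* closed subset of $\Gamma_c\times\Y$. It is weakly-* closed because $\Gamma_c$ is compact. The Fenchel--Moreau theorem for the dual pair $(\Y,\V)$ gives $\Phi(0)=\sup_{\omega\in\V}-\Phi^*(-\omega)$. Taking $v+y$ as a new variable, we find
\[
\Phi^*(-\omega)=\sup_{(u,v)\in\Gamma}\big[\ip{\omega,v}-\reg(u)\big]+\frac1\alpha\fid^*(-\alpha\omega\mid f).
\]
By Assumption~\ref{ass:pos} and~\eqref{eq:supp}, the supremum equals $\reg^*(p_\omega)$.
\end{proof}

\subsection{Existence of a dual certificate}

\begin{definition}
An element $p\in\X^*$ is a \emph{certificate} for~\eqref{eq:primal} if
\begin{equation}\label{eq:cert}
G(u,p)\leq\reg(u)+\frac1\alpha\fid(v\mid f)-m(\alpha)\qquad\text{for all }(u,v)\in\Gamma .
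\end{equation}
\end{definition}

Inserting $(u_\alpha,v_\alpha)$ shows that a certificate belongs to $\partial\reg(u_\alpha)$. The subgradient used in~\cite[Thm.~3.6]{BBKS} is $(A^u)^*\mu_2-(A^l)^*\mu_1$, where $(\mu_1,\mu_2)\geq0$ solves the Lagrangian dual without a gap. It is a certificate, by the computation leading to~\eqref{eq:weak} with $\omega=\mu_2-\mu_1$ and with $\mu_2,\mu_1$ in place of $\omega_+,\omega_-$.

Let $K_\delta:=\{v:\fid(v\mid f)\leq\delta\}$ and $\kappa(\omega):=\inf_{v\in K_\delta}\ip{\omega,v}$.

\begin{assumption}[Slater condition]\label{ass:slater}
There is an ideal $\Z$ of $\Y$, equipped with a lattice norm and continuously embedded in $\Y$, such that $A^l,A^u\colon\X\to\Z$ are bounded. For some $u_0\in\dom\reg$ and $r>0$,
\[
\{z\in\Z:\norm z_\Z\leq r\}\subset K_\delta-[A^lu_0,A^uu_0].
\]
\end{assumption}

\begin{example}\label{ex:slater}
(a) Let $\Z$ be an AM-space with unit $\one$, for instance $L^\infty(\Omega)$ inside the Radon measures. The inclusion holds if $A^lu_0+r\one\leq v_0\leq A^uu_0-r\one$ for some $v_0\in K_\delta$. This is a condition of the type used in~\cite[Thm.~2.6]{BBKS}, and it requires no regularity of $\fid$.

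(b) Let $\fid(\cdot\mid f)$ be norm continuous, and let $\fid(Au_0\mid f)<\delta$ for some non-negative $u_0\in\dom\reg$ and some $A\in[A^l,A^u]$. Then the assumption holds with $\Z=\Y$. Here $\Y$ is arbitrary and $A^l=A^u$ is allowed.
\end{example}

Write $\norm\omega_{\Z^*}$ for the norm of the restriction of $\omega$ to $\Z$. Assumption~\ref{ass:slater} implies, for all $\omega\in\Y^*$ and $h\in\X$,
\begin{equation}\label{eq:slater}
\ip{p_\omega,u_0}\geq\kappa(\omega)+r\norm\omega_{\Z^*},\qquad
|\ip{p_\omega,h}|\leq\norm\omega_{\Z^*}\big(\norm{A^lh}_\Z+\norm{A^uh}_\Z\big).
\end{equation}
Indeed, \eqref{eq:supp} gives $\ip{\omega,z}\geq\kappa(\omega)-\ip{p_\omega,u_0}$ whenever $\norm z_\Z\leq r$, and minimising over $z$ gives the first inequality. Since $\Z$ is an ideal with a lattice norm, \eqref{eq:RK} gives $\norm{\omega_\pm}_{\Z^*}\leq\norm\omega_{\Z^*}$, and the second follows.

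\begin{proposition}\label{prop:cert}
Under Assumptions~\ref{ass:pos} and~\ref{ass:slater}, problem~\eqref{eq:primal} has a certificate for every $\alpha>0$.
\end{proposition}

\begin{proof}
We have $\fid^*(-\alpha\omega\mid f)\geq-\alpha\kappa(\omega)-\delta$ and $\reg^*(p_\omega)\geq\ip{p_\omega,u_0}-\reg(u_0)$. By~\eqref{eq:slater},
\[
d_\alpha(\omega)\leq\reg(u_0)+\delta/\alpha-r\norm\omega_{\Z^*}.
\]
Choose $\omega_k$ with $d_\alpha(\omega_k)\to m(\alpha)$. Then $\norm{\omega_k}_{\Z^*}$ is bounded, so $p_{\omega_k}$ is bounded in $\X^*$ and has a weak-* cluster point $p$. Since $G(u,\cdot)$ is weakly-* lower semicontinuous, \eqref{eq:weak} yields~\eqref{eq:cert}.
\end{proof}

The Slater condition also allows us to perturb elements of the convex set
\[
C_\delta:=\{u\geq0:[A^lu,A^uu]\cap K_\delta\neq\emptyset\}.
\]

\begin{lemma}\label{lem:stable}
Let Assumptions~\ref{ass:pos} and~\ref{ass:slater} hold. Let $u\in C_\delta$, $t\in(0,1]$ and $u_t=(1-t)u+tu_0$. If $w\geq0$ and $\norm{A^l(w-u_t)}_\Z+\norm{A^u(w-u_t)}_\Z\leq tr$, then $w\in C_\delta$.
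\end{lemma}

\begin{proof}
Otherwise the weakly-* compact convex set $[A^lw,A^uw]$ is strictly separated from the weakly-* closed convex set $K_\delta$. By~\eqref{eq:supp} this means that $\ip{p_\omega,w}<\kappa(\omega)$ for some $\omega\in\V$. But $\ip{p_\omega,u}\geq\kappa(\omega)$, so~\eqref{eq:slater} gives
$\ip{p_\omega,w}\geq\ip{p_\omega,u_t}-tr\norm\omega_{\Z^*}\geq\kappa(\omega)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Throughout this section \eqref{eq:info} holds and $\ud\in\dom\reg$ is a non-negative solution of~\eqref{eq:ip}. Thus $(\ud,\bar f)\in\Gamma$ and $m(\alpha)<\infty$.

\subsection{Error estimates}

Without a constraint qualification, $\partial\reg(u_\alpha)$ may be empty. For $u,w\in\dom\reg$ we therefore also use
\[
D_\reg(u,w):=\reg(u)-\reg(w)-\lim_{t\downarrow0}\frac{\reg(w+t(u-w))-\reg(w)}{t}\in[0,\infty].
\]
This is the usual Bregman distance when $\reg$ is a G\^ateaux differentiable function restricted to a convex set. In what follows, $\err_\alpha$ stands either for $D_\reg(\ud,u_\alpha)$ or for $D_\reg^p(\ud,u_\alpha)$ with any certificate $p$. All estimates hold for both choices. We put
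\[
q_\omega:=p_\omega-A^*\omega=(A^u-A)^*\omega_++(A-A^l)^*\omega_-,
\]
so that $0\leq q_\omega\leq(A^u-A^l)^*|\omega|$.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$ and $B_\alpha:=\reg(\ud)+\delta/\alpha-m(\alpha)$. Then
\begin{equation}\label{eq:up1}
\err_\alpha\leq B_\alpha,
\end{equation}
and for every $\omega\in\Y^*$
\begin{equation}\label{eq:up2}
B_\alpha+G(u_\alpha,A^*\omega)\leq G(\ud,A^*\omega)+\Psi_\alpha(\omega)+\ip{q_\omega,u_\alpha}.
\end{equation}
Under Assumption~\ref{ass:pos}, moreover,
\begin{equation}\label{eq:up3}
B_\alpha=\inf_{\omega\in\Y^*}\big\{G(\ud,p_\omega)+\Psi_\alpha(\omega)+\ip{q_\omega,\ud}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
For a certificate, \eqref{eq:up1} follows from~\eqref{eq:cert} at $(\ud,\bar f)$. For $D_\reg$, compare $(u_\alpha,v_\alpha)$ with the feasible point $(1-t)(u_\alpha,v_\alpha)+t(\ud,\bar f)$. Minimality and the convexity of $\fid$ give
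\[
\reg(u_\alpha+t(\ud-u_\alpha))-\reg(u_\alpha)\geq\frac t\alpha\big(\fid(v_\alpha\mid f)-\delta\big).
\]
Dividing by $t$ and letting $t\downarrow0$ proves~\eqref{eq:up1}.

For~\eqref{eq:up2} we may assume that $\reg^*(A^*\omega)<\infty$. By definition,
\[
B_\alpha+G(u_\alpha,A^*\omega)=G(\ud,A^*\omega)+\ip{\omega,\bar f}+\frac{\delta-\fid(v_\alpha\mid f)}\alpha-\ip{A^*\omega,u_\alpha}.
\]
By~\eqref{eq:supp}, $-\ip{A^*\omega,u_\alpha}\leq\ip{q_\omega,u_\alpha}-\ip{\omega,v_\alpha}$. It remains to use $-\alpha\ip{\omega,v_\alpha}-\fid(v_\alpha\mid f)\leq\fid^*(-\alpha\omega\mid f)$.

The expression in braces in~\eqref{eq:up3} equals $\reg(\ud)+\delta/\alpha-d_\alpha(\omega)$, so the last claim is Proposition~\ref{prop:nogap}.
\end{proof}

\begin{corollary}\label{cor:source}
If $p^\dagger=A^*\omega\in\partial\reg(\ud)$, then
\[
\err_\alpha+D_\reg^{p^\dagger}(u_\alpha,\ud)\leq\Psi_\alpha(\omega)+\ip{|\omega|,(A^u-A^l)|u_\alpha|}.
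\]
\end{corollary}

The left-hand side is a symmetric Bregman distance. The last term is at most $\norm\omega\norm{u_\alpha}\norm{A^u-A^l}$, so the corollary contains Theorems~3.5 and~3.6 of~\cite{BBKS}. That term can be of smaller order than the norm.

\begin{example}[Discretisation]
Let $\X=L^2(0,1)$, $\Y=L^\infty(0,1)$ and $Au(x)=\int_0^xu$. Obtain $A^l$ and $A^u$ by rounding $x$ down and up to a multiple of $1/n$. Then $\norm{A^u-A^l}=n^{-1/2}$. For a source element $\omega\in L^2$, the Cauchy--Schwarz inequality on each cell bounds the last term of Corollary~\ref{cor:source} by $n^{-1}\norm\omega_2\norm{u_\alpha}_2$.
\end{example}

\subsection{Convergence rates}\label{sec:rates}

A rate should depend on the size of the errors and not on their realisation. Suppose that $A$ and an operator $W\geq0$ are weak-* to weak-* continuous. We call $(f,A^l,A^u)$ \emph{admissible} if
\[
\fid(\bar f\mid f)\leq\delta,\qquad A-W\leq A^l\leq A\leq A^u\leq A+W .
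\]
For the rest of Section~\ref{sec:conv} we impose Assumption~\ref{ass:pos} and the following.

\begin{assumption}\label{ass:joint}
The fidelity is jointly convex and jointly weakly-* lower semicontinuous, $\fid(\bar f\mid\bar f)=0$, and the sublevel sets of $\fid(\bar f\mid\cdot)$ are bounded.
\end{assumption}

Following an idea of Flemming~\cite{Fl10}, we replace the triangle inequality by the set of data that can be confused with $\bar f$:
\begin{gather*}
N_\delta:=\{v:\fid(v\mid f)\leq\delta\text{ and }\fid(\bar f\mid f)\leq\delta\text{ for some }f\},\\
\sigma_\delta(\omega):=\sup_{v\in N_\delta}\ip{\omega,\bar f-v}.
\end{gather*}
The rate is the function
\begin{equation}\label{eq:Delta}
\Delta(\delta,W):=\inf_{\omega\in\Y^*}\Big\{G\big(\ud,A^*\omega+W^*|\omega|\big)+\sigma_\delta(\omega)+\ip{|\omega|,W\ud}\Big\}.
\end{equation}
Its three terms are non-negative. They measure the violation of the source condition, the data error and the operator error.

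\begin{lemma}\label{lem:Delta}
We have
\begin{equation}\label{eq:Deltaprimal}
\Delta(\delta,W)=\reg(\ud)-\min\{\reg(u):|v-Au|\leq Wu\text{ for some }v\in N_\delta\},
\end{equation}
and $\Delta(\tau\delta,W)\leq\tau\Delta(\delta,W)$ for $\tau\geq1$. If $u_*$ attains the minimum, then $\reg(u_*)\leq\reg(\ud)$ and
\begin{equation}\label{eq:Deltabound}
\Delta(\delta,W)\leq G(\ud,A^*\omega)+\sigma_\delta(\omega)+\ip{|\omega|,Wu_*}\qquad\text{for all }\omega\in\Y^*.
\end{equation}
\end{lemma}

\begin{proof}
The set $N_\delta$ is convex and contains $\bar f$. It is weakly-* closed, being the projection of a closed set along the compact set $\{f:\fid(\bar f\mid f)\leq\delta\}$. Apply Proposition~\ref{prop:nogap} with the fidelity $\chi_{N_\delta}$, the bounds $A\mp W$ and $\alpha=1$. Then $p_\omega=A^*\omega+W^*|\omega|$ and $\chi_{N_\delta}^*(-\omega)=\sigma_\delta(\omega)-\ip{\omega,\bar f}$. Hence $\reg(\ud)-d_1(\omega)$ is the expression in~\eqref{eq:Delta}, which proves~\eqref{eq:Deltaprimal}.

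Let $(u,v)$ be optimal in~\eqref{eq:Deltaprimal} at the level $\tau\delta$, and let $f$ be as in the definition of $N_{\tau\delta}$. For $\theta=1/\tau$ the triple
\begin{equation}\label{eq:shrink}
(1-\theta)(\ud,\bar f,\bar f)+\theta(u,v,f)
\end{equation}
is feasible at the level $\delta$. The value of $\reg$ there is at most $\reg(\ud)-\theta\Delta(\tau\delta,W)$, which gives the second claim.

Finally, $\reg(\ud)-\reg(u_*)\leq G(\ud,A^*\omega)+\ip{\omega,\bar f-Au_*}$ by the Fenchel--Young inequality. Splitting $\bar f-Au_*$ at the corresponding $v\in N_\delta$ gives~\eqref{eq:Deltabound}.
\end{proof}

\begin{theorem}\label{thm:apriori}
Let Assumptions~\ref{ass:pos} and~\ref{ass:joint} hold, let $\delta>0$ and write $\Delta=\Delta(\delta,W)$. If $\alpha\Delta\leq\delta$, then for all admissible $(f,A^l,A^u)$
\[
\err_\alpha\leq\Delta+\delta/\alpha .
\]
In particular, if $\Delta>0$, the choice $\alpha=\delta/\Delta$ gives $\err_\alpha\leq2\Delta$.
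\end{theorem}

\begin{proof}
Let $s=\fid(v_\alpha\mid f)$. Then $v_\alpha\in N_{\max(s,\delta)}$, and $|v_\alpha-Au_\alpha|\leq Wu_\alpha$ because $u_\alpha\geq0$. By~\eqref{eq:up1} and Lemma~\ref{lem:Delta},
\[
\err_\alpha\leq\reg(\ud)-\reg(u_\alpha)+\frac{\delta-s}\alpha\leq\max(1,s/\delta)\,\Delta+\frac{\delta-s}\alpha .
\]
This is at most $\Delta+\delta/\alpha$ if $s\leq\delta$, and at most $\Delta$ if $s>\delta$.
\end{proof}

Corollary~\ref{cor:Delta} below gives conditions under which $\Delta$ is also a lower bound for all methods.

\subsection{Applications to different fidelity terms}

The fidelity enters $\Delta$ only through $N_\delta$.

\subsubsection{Norms}

Let $\fid(v\mid f)=\norm{v-f}$, so that $\sigma_\delta(\omega)=2\delta\norm\omega$. For a power $\norm{v-f}^\lambda$ one replaces $\delta$ by $\delta^{1/\lambda}$. Suppose that a variational source condition $\reg(\ud)-\reg(u)\leq\psi(\norm{Au-\bar f})$ holds with $\psi$ increasing. Then~\eqref{eq:Deltaprimal} gives $\Delta\leq\psi(2\delta+M\norm W)$, where $M$ bounds the norm on $\{\reg\leq\reg(\ud)\}$. Thus $\Delta$ is never larger than the bound obtained from such a condition and the operator norm.

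In the linear regime the leading constant can be computed. The argument follows the pattern of sensitivity analysis for convex programs~\cite{BS}.

\begin{theorem}\label{thm:const}
Let Assumption~\ref{ass:pos} hold, let $\fid(v\mid f)=\norm{v-f}$ and $\delta>0$. Suppose that $\X$ is reflexive and that $\ud$ is the unique $\reg$-minimising solution. Then, with $\min\emptyset=\infty$,
\[
\lim_{t\downarrow0}\frac{\Delta(t\delta,tW)}t=\min\big\{2\delta\norm\omega+\ip{|\omega|,W\ud}:A^*\omega\in\partial\reg(\ud)\big\}.
\]
In particular, $\Delta(t\delta,tW)=O(t)$ if and only if the source condition holds.
\end{theorem}

\begin{proof}
Put $F(\omega)=2\delta\norm\omega+\ip{|\omega|,W\ud}$, and let $u_t$ attain the minimum in~\eqref{eq:Deltaprimal} for $(t\delta,tW)$. Then $\reg(u_t)\leq\reg(\ud)$, so $u_t$ is bounded and $Au_t\to\bar f$. Every weak cluster point is a $\reg$-minimising solution, hence $u_t\weakto\ud$. By~\eqref{eq:Deltabound} the upper limit is at most $F(\omega)$ for every source element $\omega$.

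Suppose that the lower limit $L$ is finite. By~\eqref{eq:Delta} there are $t_k\downarrow0$ and $\omega_k$ with
\[
t_k^{-1}G\big(\ud,A^*\omega_k+t_kW^*|\omega_k|\big)+F(\omega_k)\to L .
\]
The sequence $\omega_k$ is bounded and has a weak-* cluster point $\omega$. Both $G(\ud,\cdot)$ and $F$ are weakly-* lower semicontinuous, the latter by~\eqref{eq:RK}. Hence $G(\ud,A^*\omega)=0$ and $F(\omega)\leq L$.
\end{proof}

\subsubsection{$\phi$-divergences}

Let $\Y$ be the space of Radon measures on a compact metric space $\Omega$, and let $\bar f$ be a probability measure. We call a continuous convex function $\phi\colon[0,\infty)\to[0,\infty)$ \emph{locally quadratic} if it lies between two positive multiples of $(x-1)^2$ near $x=1$. For probability measures $v,f$ put
\[
\fid(v\mid f)=\int_\Omega\phi\Big(\frac{\mathrm dv}{\mathrm df}\Big)\,\mathrm df+v^s(\Omega)\lim_{x\to\infty}\frac{\phi(x)}x ,
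\]
where $v^s$ is the part of $v$ singular to $f$. For other measures put $\fid=\infty$. This functional is jointly convex and weakly-* lower semicontinuous~\cite[Sec.~2]{LMS}, so Assumption~\ref{ass:joint} holds. The Kullback--Leibler and $\chi^2$-divergences are of this kind. So is the squared Hellinger distance $h^2$, which corresponds to $(\sqrt x-1)^2$. The familiar comparison with $h^2$ shows that all of them give the same rate, whatever the smoothness of $\ud$.

\begin{theorem}\label{thm:phi}
Let Assumption~\ref{ass:pos} hold and let $\phi_1,\phi_2$ be locally quadratic. The corresponding rates satisfy $\Delta_{\phi_1}(\delta,W)\leq C\Delta_{\phi_2}(\delta,W)$, where $C$ depends only on $\phi_1$ and $\phi_2$. Moreover, for each locally quadratic $\phi$ there is $C_\phi$ such that
\[
\sigma_\delta(\omega)\leq C_\phi\Big(\sqrt\delta\,\norm{\omega-\bar\omega}_{L^2(\bar f)}+\delta\,(\bar\omega-\inf\omega)\Big),\qquad\bar\omega:=\int\omega\,\mathrm d\bar f,
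\]
for all bounded Borel functions $\omega$.
\end{theorem}

\begin{proof}
By convexity $\phi$ grows at least linearly away from $1$. Hence there are $a,b>0$ with $\phi(x)\geq a(\sqrt x-1)^2$ on $[0,\infty)$ and $\phi(x)\leq b(\sqrt x-1)^2$ on $[0,2]$. The first inequality and the triangle inequality for $h$ give $h^2(v,\bar f)\leq4\delta/a$ for $v\in N_\delta$.

Conversely, let $v$ be a probability measure with $h^2(v,\bar f)\leq2\delta/b$, and take $f=(v+\bar f)/2$. Both $v$ and $\bar f$ have $f$-densities at most $2$. By the convexity of $h^2$, both $\fid(v\mid f)$ and $\fid(\bar f\mid f)$ are at most $\frac b2h^2(v,\bar f)\leq\delta$. So $v\in N_\delta$.

It follows that $N^{\phi_1}_\delta\subset N^{\phi_2}_{C\delta}$ with $C=\max(1,2b_2/a_1)$, and Lemma~\ref{lem:Delta} gives the first claim. For the second, pass to densities with respect to a dominating measure and put $g=\sqrt v-\sqrt{\bar f}$. Then
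\[
\ip{\omega,\bar f-v}=\int(\bar\omega-\omega)\big(2g\sqrt{\bar f}+g^2\big),\qquad\int g^2\leq4\delta/a,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection{Wasserstein distances}

On the same space, the $q$-th power of the $q$-Wasserstein distance, $1\leq q<\infty$, satisfies Assumption~\ref{ass:joint}. The triangle inequality gives $\sigma_\delta(\omega)\leq2\delta^{1/q}\operatorname{Lip}(\omega)$. Inserting this into~\eqref{eq:Deltabound} yields rates whether or not a Lipschitz source element exists.

\section{Discrepancy Principle}\label{sec:disc}

The equation $\fid(v_\alpha\mid f)=\delta$ of Morozov's principle~\cite{Mo} need not be solvable. We therefore work with its constrained form, the residual method
\begin{equation}\label{eq:residual}
j(\delta):=\min\{\reg(u):(u,v)\in\Gamma,\ \fid(v\mid f)\leq\delta\}.
\end{equation}
This is~\eqref{eq:primal} with the fidelity $\chi_{K_\delta}$, so Section~\ref{sec:dual} applies to it. In particular, it has a solution $\hat u$ if $j(\delta)<\infty$, and a certificate under Assumptions~\ref{ass:pos} and~\ref{ass:slater}.

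\subsection{Convergence rates}

\begin{proposition}\label{prop:disc}
Let $\ud$ be as in Section~\ref{sec:conv}.
\begin{enumerate}
\item[(a)] We have $D_\reg(\ud,\hat u)\leq\reg(\ud)-j(\delta)\leq\inf_{\alpha>0}B_\alpha$. The same holds for $D_\reg^p(\ud,\hat u)$ if $p$ is a certificate for~\eqref{eq:residual}.
\item[(b)] If $\fid(v_\alpha\mid f)=\delta$, then $u_\alpha$ solves~\eqref{eq:residual}, and each certificate for~\eqref{eq:primal} is one for~\eqref{eq:residual}.
\item[(c)] If $\tau\geq1$ and $\delta\leq\fid(v_\alpha\mid f)\leq\tau\delta$, then $\err_\alpha\leq\reg(\ud)-j(\tau\delta)$.
\item[(d)] In the setting of Section~\ref{sec:rates}, $\reg(\ud)-j(\tau\delta)\leq\tau\Delta(\delta,W)$ for $\tau\geq1$ and all admissible $(f,A^l,A^u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality in (a) is~\eqref{eq:up1} for the fidelity $\chi_{K_\delta}$, which vanishes at $\bar f$. The second follows from $m(\alpha)\leq j(\delta)+\delta/\alpha$. In (b) we have $j(\delta)\leq\reg(u_\alpha)=m(\alpha)-\delta/\alpha\leq j(\delta)$, which gives both claims. In (c), $B_\alpha\leq\reg(\ud)-\reg(u_\alpha)$ and $\reg(u_\alpha)\geq j(\tau\delta)$. For (d), a solution of~\eqref{eq:residual} at the level $\tau\delta$ is feasible in~\eqref{eq:Deltaprimal} at that level, and Lemma~\ref{lem:Delta} applies.
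\end{proof}

By (a), the bound for the residual method is at least as good as the bound for the best $\alpha$. This holds for every fidelity, without the coercivity or Pinsker inequalities used for this comparison in~\cite[Sec.~4.2]{BBKS}.

\subsection{Optimality among all methods}

Fix $f$, $\delta$, $A^l$ and $A^u$. The non-negative solutions that are consistent with this information and with a bound $R$ on the regulariser form the set
\[
S_R:=\{u\geq0:\reg(u)\leq R,\ \fid(\tilde Au\mid f)\leq\delta\text{ for some linear }\tilde A\text{ with }A^l\leq\tilde A\leq A^u\}.
\]
By Lemma~\ref{lem:OP}, $S_R=C_\delta\cap\{\reg\leq R\}$. Suppose that a method returns $\tilde u$ and $p\in\partial\reg(\tilde u)$. If the true solution is $u$, its Bregman error is $G(u,p)$, and its symmetric Bregman error is at least as large. So no method, even one that knows $R$, can guarantee an error below
\[
e_R:=\inf_{p\in\X^*}\ \sup_{u\in S_R}G(u,p).
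\]

The next assumption says that the data give no upper bound on $\reg$.

\begin{assumption}[Ill-posedness]\label{ass:ill}
Let $\Z$ be the space in Assumption~\ref{ass:slater}. For each $u\in\dom\reg$ and each $R>\reg(u)$ there are $w_k\in\dom\reg$ such that $\reg(w_k)\geq R$, $w_k\weakto u$ weakly in $\X$, and $A^l(w_k-u)$ and $A^u(w_k-u)$ tend to zero in $\Z$.
\end{assumption}

\begin{example}\label{ex:ill}
Let $\Omega\subset\R^d$ be bounded and open, and let $E_k\subset\Omega$ satisfy $0<|E_k|\to0$. In each case below $\reg$ is restricted to $u\geq0$, $c$ is a sufficiently large constant, and $k$ is large.

(a) Let $\X=L^q(\Omega)$ with $1<q<\infty$, let $\reg$ be finite on $\X_+$, and let $A^l,A^u\colon\X\to\Z$ be compact. Take $w_k=u+c|E_k|^{-1/q}\one_{E_k}$. Then $w_k\weakto u$ and $\norm{w_k}\geq c$. So $\reg(w_k)\geq R$, because sublevel sets are bounded.

(b) Let $\X=L^2(\Omega)$, and let $\reg(u)=\norm u_2+\mathrm{TV}(u)$ or $\reg(u)=\norm u_{H^1}^2$. Take $w_k=u+c(1+\sin kx_1)/k$. The gradient of the perturbation has modulus $c|\cos kx_1|$, so $\reg(w_k)\geq R$.

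(c) Let $\X$ be the Radon measures on $\overline\Omega$, and let $\reg(u)=\int(u\log u-u+1)$ for densities $u$ and $\reg=\infty$ otherwise. Take $w_k=u+c\,\one_{E_k}/(|E_k|\log(1/|E_k|))$. Integration over $E_k$ gives $\liminf\reg(w_k)\geq c$.

In (b) and (c) we have $w_k\to u$ in norm, so the operators need not be compact.
\end{example}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:pos} hold and let $j(\delta)\leq R<\infty$. Then $e_R\leq R-j(\delta)$.

If Assumptions~\ref{ass:slater} and~\ref{ass:ill} hold as well, then for every solution $\hat u$ of~\eqref{eq:residual} and every $p\in\X^*$
\begin{equation}\label{eq:lower}
\sup_{u\in S_R}G(u,p)\geq R-j(\delta)+G(\hat u,p).
\end{equation}
In this case
\[
e_R=R-j(\delta).
\]
The infimum defining $e_R$ is then attained by every certificate for~\eqref{eq:residual}, and every $p$ that attains it belongs to $\partial\reg(\hat u)$.
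\end{theorem}

\begin{proof}
Let $d$ be the dual functional of~\eqref{eq:residual}. By~\eqref{eq:weak}, $G(u,p_\omega)\leq R-d(\omega)$ for $u\in S_R$. By Proposition~\ref{prop:nogap}, $\sup d=j(\delta)$. This proves the upper bound. In the same way, \eqref{eq:cert} shows that a certificate $\hat p$ satisfies $G(u,\hat p)\leq R-j(\delta)$ on $S_R$.

We turn to~\eqref{eq:lower}. For $R=j(\delta)$ it holds because $\hat u\in S_R$. Let $R>j(\delta)$, and let $t\in(0,1]$ be so small that $u_t=(1-t)\hat u+tu_0$ satisfies $\reg(u_t)<R$. Let $w_k$ be the sequence that Assumption~\ref{ass:ill} provides for $u_t$ and $R$. On the segment from $u_t$ to $w_k$ the function $\reg$ is finite, convex and lower semicontinuous, hence continuous. So there are $s_k\in(0,1]$ such that
\[
y_k:=u_t+s_k(w_k-u_t)\quad\text{satisfies}\quad\reg(y_k)=R .
\]
We have $y_k\geq0$ and $y_k\weakto u_t$, and the images of $y_k-u_t$ under $A^l$ and $A^u$ tend to zero in $\Z$. By Lemma~\ref{lem:stable}, $y_k\in S_R$ for large $k$. Therefore
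\[
\sup_{u\in S_R}G(u,p)\geq\lim_{k\to\infty}G(y_k,p)=R+\reg^*(p)-\ip{p,u_t}.
\]
As $t\downarrow0$, the right-hand side tends to $R+\reg^*(p)-\ip{p,\hat u}=R-j(\delta)+G(\hat u,p)$. This proves~\eqref{eq:lower}. The remaining claims follow, since $G(\hat u,p)\geq0$ with equality exactly when $p\in\partial\reg(\hat u)$.
\end{proof}

\begin{remark}
Let $\reg=\frac12\norm\cdot^2+\chi_{\X_+}$ on $L^2(\Omega)$. Under the assumptions of the theorem, the same sequences give
\[
\sup_{u\in S_R}\norm{u-\tilde u}^2\geq2\big(R-j(\delta)\big)+\norm{\hat u-\tilde u}^2\qquad\text{for all }\tilde u\in L^2(\Omega).
\]
By Proposition~\ref{prop:disc}(a), equality holds at $\tilde u=\hat u$. So $\hat u$ is the Chebyshev centre of $S_R$. This extends the conclusion of~\cite{GW} and~\cite[Thm.~7]{FL} to general fidelities and order intervals.
\end{remark}

Taking the worst case over the noise identifies $\Delta$ as an optimal error, including the constant.

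\begin{corollary}\label{cor:Delta}
Consider the setting of Section~\ref{sec:rates}, with Assumptions~\ref{ass:pos} and~\ref{ass:joint}. Let $\Z$ be an ideal as in Assumption~\ref{ass:slater} for which $A\pm W\colon\X\to\Z$ are bounded and satisfy Assumption~\ref{ass:ill}. Suppose that either
\begin{enumerate}
\item[(i)] $\Z$ is an AM-space with unit $\one$ and $W\ud\geq r\one$ for some $r>0$, or
\item[(ii)] $\Z=\Y$, $\fid(v\mid f)=\norm{v-f}^\lambda$ with $\lambda\geq1$, and $\delta>0$.
\end{enumerate}
Then the supremum of $e_{\reg(\ud)}$ over all admissible $(f,A^l,A^u)$ equals $\Delta(\delta,W)$.
\end{corollary}

\begin{proof}
The supremum is at most $\Delta$ by Theorem~\ref{thm:main} and Proposition~\ref{prop:disc}(d). For the converse take $A^l=A-W$ and $A^u=A+W$. Let $(u,v)$ be optimal in~\eqref{eq:Deltaprimal}, with $f$ as in the definition of $N_\delta$. For this $f$ we have $j(\delta)\leq\reg(\ud)-\Delta$.

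In case (i), Example~\ref{ex:slater}(a) applies with $(u_0,v_0)=(\ud,\bar f)$, and Theorem~\ref{thm:main} gives $e_{\reg(\ud)}\geq\Delta$. In case (ii), replace $(u,v,f)$ by~\eqref{eq:shrink} with $\theta<1$. Then Example~\ref{ex:slater}(b) applies with $u_0=\ud$, and $e_{\reg(\ud)}\geq\theta\Delta$. Let $\theta\uparrow1$.
\end{proof}

\begin{remark}
These lower bounds are worst cases over $S_R$. Its elements need not be $\reg$-minimising for their operators, nor satisfy a source condition. The error at an individual solution can be smaller, and stronger prior information can give faster rates, as in~\cite{MR}. The next result gives lower bounds on a fixed smoothness class.
\end{remark}

\subsection{Order bounds and norm bounds}

It is suggested in~\cite{BBKS} that order bounds should give better reconstructions than a bound in the operator norm. An estimate in terms of $\norm{A^u-A^l}$ cannot show this. We give an example in which the optimal exponents differ.

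Let $\X=\Y=L^2(0,1)$, $Tu(x)=\int_0^xu$ and $Pu=(\int_0^1u)\one$. Let $\mathcal B$ be the set of non-negative functions whose extension by zero to $\R$ has total variation at most $6$. For a set $\mathfrak A$ of operators put
\[
E(\mathfrak A):=\inf_{\mathcal R}\ \sup\big\{\norm{\mathcal R(f)-u}^2:u\in\mathcal B,\ A\in\mathfrak A,\ \norm{Au-f}\leq\delta\big\},
\]
where $\mathcal R$ runs over all maps from $\Y$ to $\X$. We compare the interval $\mathfrak A_o=[T-\eta P,T+\eta P]$ with the ball $\mathfrak A_n=\{A:\norm{A-T}\leq\eta\}$. The ball contains the interval, and no ball of smaller radius does.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ such that for $0<\delta,\eta\leq1/8$
\[
\tfrac12\max(\delta^{2/3},\eta)\leq E(\mathfrak A_o)\leq C(\delta^{2/3}+\eta),\qquad
E(\mathfrak A_n)\geq\tfrac12\max(\delta^{2/3},\eta^{2/3}).
\]
The upper bound is achieved by~\eqref{eq:residual} with $\reg=\frac12\norm\cdot^2+\chi_{\X_+}$ and $\fid(v\mid f)=\norm{v-f}$.
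\end{theorem}

\begin{proof}
Let $u\in\mathcal B$ be extended by zero, so that $0\leq u\leq3$. Let $A\in\mathfrak A_o$ and $\norm{Au-f}\leq\delta$. For $\ell>0$ put $\omega(x)=(u(x)-u(x+\ell))/\ell$. Then $T^*\omega(x)=\ell^{-1}\int_x^{x+\ell}u$. From $\norm{u-u(\cdot+s)}_1\leq6s$ we obtain
\[
\norm\omega_1\leq6,\qquad\norm\omega_2^2\leq18/\ell,\qquad\norm{u-T^*\omega}_2^2\leq9\ell .
\]
Since $p_\omega=T^*\omega+\eta\norm\omega_1\one\geq0$, we have $G(u,p_\omega)=\frac12\norm{u-p_\omega}^2\leq9\ell+36\eta^2$. Also $\kappa(\omega)=\ip{\omega,f}-\delta\norm\omega_2$, and $\ip{q_\omega,u}\leq2\eta\norm\omega_1\norm u_1\leq36\eta$. Proposition~\ref{prop:disc}(a) and the weak duality bound $j(\delta)\geq\kappa(\omega)-\reg^*(p_\omega)$ give
\begin{align*}
\tfrac12\norm{u-\hat u}^2\leq\reg(u)-j(\delta)
&\leq G(u,p_\omega)+\ip{q_\omega,u}+\ip{\omega,Au-f}+\delta\norm\omega_2\\
&\leq9\ell+36\eta^2+36\eta+2\delta\sqrt{18/\ell}.
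\end{align*}
The choice $\ell=\delta^{2/3}$ proves the upper bound.

For the lower bounds let $\ell\leq1/4$, $g=\one_{(0,\ell)}-\one_{(\ell,2\ell)}$ and $f=T\one$. Both $\one$ and $\one+g$ belong to $\mathcal B$, and the first is consistent with $f$. If the second is consistent too, every method has squared error at least $\norm g^2/4=\ell/2$ at one of them. Note that $0\leq Tg\leq\ell$ and $\norm{Tg}\leq\ell^{3/2}$.

For $\ell=\delta^{2/3}$, the function $\one+g$ is consistent with $A=T$. Next, the operator $Au=Tu-(\int_0^1u)\,Tg$ maps $\one+g$ to $f$. It lies in $\mathfrak A_o$ for $\ell=\eta$, and in $\mathfrak A_n$ for $\ell=\eta^{2/3}$.
\end{proof}

\section{Solutions That Change Sign}\label{sec:sign}

If $\ud$ changes sign, $(\ud,\bar f)$ need not belong to $\Gamma$, and the consistent solutions in general form a non-convex set. We use the standard splitting $u=a-b$ with $a,b\geq0$. On $\X\times\X$ define
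\[
\mathbf A^l(a,b)=A^la-A^ub,\qquad\mathbf A(a,b)=A(a-b),\qquad\mathbf A^u(a,b)=A^ua-A^lb .
\]
Then $\mathbf A^l\leq\mathbf A\leq\mathbf A^u$ and $(\mathbf A^u-\mathbf A^l)(a,b)=(A^u-A^l)(a+b)$. The interval widens with $a+b$, so this sum has to be controlled.

\subsection{Convergence rates}

Let $\eta>0$ satisfy $\norm{A^u-A^l}\leq\eta$, and consider the convex problem
\begin{equation}\label{eq:lift}
\min_{a,b\geq0,\ v}\ \reg(a-b)+\eta\norm{a+b}^2+\frac1\alpha\fid(v\mid f)\quad\text{s.t. }\mathbf A^l(a,b)\leq v\leq\mathbf A^u(a,b).
\end{equation}

\begin{theorem}\label{thm:signed}
Let~\eqref{eq:info} hold and let $\ud\in\dom\reg$ be a solution of~\eqref{eq:ip} of arbitrary sign. Then~\eqref{eq:lift} has a solution. For any solution $(a,b,v)$ and all $\omega\in\Y^*$, the element $u_\alpha=a-b$ satisfies
\[
D_\reg(\ud,u_\alpha)+G(u_\alpha,A^*\omega)\leq G(\ud,A^*\omega)+\Psi_\alpha(\omega)+\eta\big(\norm\ud^2+\tfrac14\norm\omega^2\big).
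\]
\end{theorem}

\begin{proof}
Problem~\eqref{eq:lift} is an instance of~\eqref{eq:primal} on $\X\times\X$ that satisfies Assumption~\ref{ass:basic}. The pair $(\ud_+,\ud_-)$ is a non-negative exact solution, so a minimiser exists. Put $z=a+b$. The distance $D$ is additive in the functional and non-negative for each convex summand. Hence~\eqref{eq:up1} gives
\[
D_\reg(\ud,u_\alpha)\leq\reg(\ud)-\reg(u_\alpha)+\frac{\delta-\fid(v\mid f)}\alpha+\eta\big(\norm\ud^2-\norm z^2\big).
\]
Both $v$ and $Au_\alpha$ lie in an order interval of width $(A^u-A^l)z$. Thus $\norm{v-Au_\alpha}\leq\eta\norm z$ and
\[
G(u_\alpha,A^*\omega)\leq\reg(u_\alpha)+\reg^*(A^*\omega)-\ip{\omega,v}+\eta\norm\omega\norm z .
\]
Add the two inequalities. Then apply the Fenchel--Young inequality to $\fid$ and use $\norm\omega\norm z-\norm z^2\leq\norm\omega^2/4$.
\end{proof}

Under the source condition this is~\eqref{eq:old} with an explicit constant, for the symmetric distance and without the sign restriction.

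\subsection{Optimality for $L^q$ penalties}

Let $\X=L^q(\Omega)$, where $\Omega\subset\R^d$ is bounded and open and $1<q<\infty$, and let $\reg=\frac1q\norm\cdot^q$. We now use the lifted regulariser $\mathbf J(a,b)=\reg(a+b)$, restricted to $a,b\geq0$. Let $\mathbf C_\delta$ be the set $C_\delta$ of the lifted problem, and let $(\hat a,\hat b)$ minimise $\mathbf J$ on it. Let $S_R^\pm$ be defined as $S_R$, but without the condition $u\geq0$, and put
\[
\widehat S_R:=\{a-b:(a,b)\in\mathbf C_\delta,\ \reg(a+b)\leq R\}.
\]
This set is convex and weakly compact. An oscillation argument of the kind used for the bang-bang principle shows that the relaxation from $S_R^\pm$ to $\widehat S_R$ is exact.

\begin{theorem}\label{thm:signedopt}
Suppose that the lifted problem satisfies Assumption~\ref{ass:slater}, that $A^l,A^u\colon\X\to\Z$ are compact, and that $R>\reg(\hat a+\hat b)$. Then $\widehat S_R$ is the weak closure of $S_R^\pm\cap\{\reg=R\}$, and
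\[
\min_{p\in\X^*}\ \sup_{u\in S_R^\pm}G(u,p)=R-\min_{u\in\widehat S_R}\reg(u).
\]
The minimum on the left is attained at $p=\reg'(u_R)$, where $u_R$ minimises $\reg$ on $\widehat S_R$. The element $\hat u=\hat a-\hat b$, which does not depend on $R$, satisfies
\[
\sup_{u\in S_R^\pm}\norm{u-\hat u}\leq2\inf_{\tilde u\in\X}\ \sup_{u\in S_R^\pm}\norm{u-\tilde u}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:OP}, $u\in S_R^\pm$ if and only if $\reg(u)\leq R$ and $(u_+,u_-)\in\mathbf C_\delta$. In particular, $S_R^\pm\subset\widehat S_R$.

Let $(a,b)\in\mathbf C_\delta$ with $\reg(a+b)\leq R$. Move this pair slightly towards $(\hat a,\hat b)$, which makes $\reg(a+b)<R$. Then move it towards the Slater point, by so little that this inequality persists. The total displacement is arbitrarily small. It therefore suffices to approximate $a-b$ when $\reg(a+b)<R$ and $(a,b)$ has the form $u_t$ of Lemma~\ref{lem:stable}.

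Write $z=a+b$ and $a=\theta z$ with $0\leq\theta\leq1$ measurable. For each dyadic cube $Q$ of side $2^{-k}$ choose a subset of $Q\cap\Omega$ of measure $\int_{Q\cap\Omega}\theta$, and let $E_k$ be the union of these subsets. Then $\one_{E_k}\to\theta$ weakly-* in $L^\infty(\Omega)$.

Choose also $F_k\subset\Omega$ with $0<|F_k|\to0$, and $c_k>0$ such that $h_k=c_k\one_{F_k}$ satisfies $\reg(z+h_k)=R$. The functions $h_k$ are bounded in $L^q$, and the measure of their supports tends to zero. By H\"older's inequality, $h_k\weakto0$ and $\one_{E_k}h_k\weakto0$. Hence
\[
a_k:=\one_{E_k}(z+h_k)\weakto a,\qquad b_k:=\one_{\Omega\setminus E_k}(z+h_k)\weakto b .
\]
By compactness and Lemma~\ref{lem:stable}, $(a_k,b_k)\in\mathbf C_\delta$ for large $k$. These two functions are the positive and negative parts of $u_k=a_k-b_k$. So $u_k\in S_R^\pm$, $\reg(u_k)=R$ and $u_k\weakto a-b$. This proves the first claim.

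It follows that, for every $p\in\X^*$,
\[
\sup_{u\in S_R^\pm}G(u,p)\geq R+\reg^*(p)-\ip{p,u_R}\geq R-\reg(u_R).
\]
For $p=\reg'(u_R)$ we have $\ip{p,u-u_R}\geq0$ on the convex set $\widehat S_R$. Hence $G(u,p)\leq R-\reg(u_R)$ on $S_R^\pm$, which proves the formula.

Finally, $\hat u\in\widehat S_R$ lies in the weak closure of $S_R^\pm$. Therefore $\norm{\hat u-\tilde u}\leq\sup_{u\in S_R^\pm}\norm{u-\tilde u}$ for every $\tilde u$, and the triangle inequality gives the last claim.
\end{proof}

\section{Conclusions}

For non-negative solutions, under the Slater and ill-posedness conditions, the best Bregman error that can be guaranteed from order bounds, a convex fidelity and a bound $R$ on the regulariser is $R-j(\delta)$. The residual method attains it. The corresponding upper estimate holds without these two conditions and without a source condition, and it contains the main estimates of~\cite{BBKS}. Because it retains the order structure, it can give better exponents than are possible under norm bounds. A convex lifting removes the sign restriction from the upper estimate for every regulariser satisfying Assumption~\ref{ass:basic}. For solutions that change sign we have proved optimality only for $L^q$ penalties with compact operators, and the case of total variation is not settled here.

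\appendix

\section{Banach lattices and order intervals}

We use the following standard facts, for which we refer to~\cite{AB}. Positive operators between Banach lattices are bounded, and hence so is every operator between $A^l$ and $A^u$. A dual Banach lattice $\Y$ is Dedekind complete, its positive cone is weakly-* closed, and its order intervals are weakly-* compact. For $\omega\in\Y^*$ and $w\in\Y_+$ the Riesz--Kantorovich formulae read
\begin{equation}\label{eq:RK}
\ip{\omega_+,w}=\sup_{0\leq y\leq w}\ip{\omega,y},\qquad\ip{|\omega|,w}=\sup_{|y|\leq w}\ip{\omega,y}.
\end{equation}
The Hahn--Banach--Kantorovich theorem states the following. If $Q\colon\X\to\Y$ is sublinear and $\Y$ is Dedekind complete, then a linear map that is dominated by $Q$ on a subspace of $\X$ has a linear extension to $\X$ dominated by $Q$.

The next lemma is due to Oettli and Prager~\cite{OP} for matrices. For integral operators and $u\geq0$ it is proved in~\cite[Thm.~3.1]{KL}. We include the short argument for our setting.

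\begin{lemma}\label{lem:OP}
For every $u\in\X$,
\[
\{\tilde Au:\tilde A\text{ linear},\ A^l\leq\tilde A\leq A^u\}=[A^lu_+-A^uu_-,\ A^uu_+-A^lu_-].
\]
\end{lemma}

\begin{proof}
The map $Q(x)=A^ux_+-A^lx_-=A^lx+(A^u-A^l)x_+$ is sublinear, and the interval on the right is $[-Q(-u),Q(u)]$. A linear operator lies between $A^l$ and $A^u$ if and only if it is dominated by $Q$. This gives one inclusion. Conversely, if $v$ belongs to the interval, then $tu\mapsto tv$ is well defined and dominated by $Q$ on the span of $u$. Any linear extension dominated by $Q$ is an operator of the required kind.
\end{proof}

\end{document}
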